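# Knowing the Context Process Does Not Suffice for Universal Learning with Adversarial Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchard, Hanneke and Jaillet showed that in contextual bandits with adversarial rewards, no single learning rule is universally consistent under all learnable context processes. The rule must therefore be adapted to the process. We show that this adaptation cannot be carried out by any Borel procedure. For every countable family of rules that receive the exact law of the process, and even all future contexts, there is a learnable process on which all of them fail. There is also a learnable process, samplable in polynomial time, on which every computable rule fails. The same construction limits the possible characterizations of learnability. For memoryless, oblivious, prescient and online rewards, the set of learnable laws is not Borel, and not even coanalytic. An explicit instance separates the classes $\mathcal C_5$ and $\mathcal C_7$, answering a question of Blanchard, Hanneke and Jaillet in the negative. On their class $\mathcal C_5$ our lower bounds are tight: this class is complete analytic, and exactly $\aleph_1$ rules with access to the law are needed to cover it under oblivious rewards.

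## 1 Introduction

In a contextual bandit, a learner repeatedly sees a context, chooses an action, and observes the reward of that action only. There are two natural ways to use such data. The learner can *generalize*, by searching for a policy that works well across contexts. It can also *personalize*, by running a separate bandit algorithm for each context that keeps returning. When rewards change over time, the right balance depends on the process that generates the contexts. This paper asks whether the balance can be determined from that process.

**Universal consistency and optimistic learning.** A rule is universally consistent under a context process $\mathbb X=(X_t)_{t\ge1}$ if, for all rewards in a given model, its regret against each measurable policy is almost surely sublinear. The process is learnable if such a rule exists. Following Hanneke [10], a rule is optimistically universal if it is universally consistent under every learnable process. Such rules exist for online supervised learning [3, 6] and for contextual bandits with stationary rewards [4]. Blanchard, Hanneke and Jaillet [5] proved that they do not exist for adversarial rewards.

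**Adapting to the context process.** The proof in [5] exploits the learner's ignorance of the process: a random sequence cannot be told apart from one of its realizations. The positive result of [5] suggests a remedy. Its sufficient condition, $\mathcal C_5$, asks for the existence of a rate at which duplicated contexts can be handed over to generalization, and any such rate yields a universally consistent rule. One would expect to obtain the rate from the law of the process.

One would also expect a characterization of learnability that does not involve searching for a rate. To this end, [5] develops increasingly strong necessary conditions $\mathcal C_4\supset\mathcal C_6\supset\mathcal C_7$, and regards the equality $\mathcal C_5=\mathcal C_7$ as plausible. We show that both expectations fail.

### 1.1 Related works

**Literature on optimistic learning.** The framework and the classes $\mathcal C_1,\mathcal C_2$ come from [10]. The class $\mathcal C_2$ characterizes learnability for online classification [3, 6] and for stationary bandits with finitely many actions [4]. The closest work is [5]. Besides the question $\mathcal C_5=\mathcal C_7$, it asks for exact characterizations under memoryless and oblivious rewards. We know of no earlier lower bound for optimistic learning with adversarial rewards when the law of the contexts is given to the learner.

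**Literature on the logical complexity of learning.** Learnability can be independent of the axioms of set theory [2], and deciding it can be algorithmically impossible [8, 17]. Bousquet et al. [7] use ordinal ranks and universally measurable learners to study universal rates for concept classes. Rossegger, Slaman and Steifer [15] prove that learnability of Borel equivalence relations is $\Pi^1_1$-complete. Kalociński and Steifer [11] use computable trees to obtain a concept class that is universally online learnable, but not by a computable learner. In these works, the complexity is carried by the class of objects to be learned. Here the benchmark is always the class of all measurable policies, and every context has the same distribution. Only the dependence between contexts varies.

### 1.2 Summary of the present work

We call a rule *informed* if it is a Borel function of the history and of the law of the whole context process. Our first result is that no informed rule, and no countable family of informed rules, is optimistically universal. Its effective version gives one efficiently samplable, learnable process that defeats all computable rules, including those written for this particular process.

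We next consider characterizations. We exhibit a $\mathcal C_7$ process that is not learnable even for memoryless rewards, so none of the necessary conditions $\mathcal C_4,\mathcal C_6,\mathcal C_7$ is sufficient in any adversarial model. No Borel refinement closes the gap. Neither does any condition that, like $\mathcal C_1$, $\mathcal C_2$ and $\mathcal C_4$, applies a Borel test to every sequence of measurable sets.

### 1.3 Overview of contributions and techniques

**Processes with shared coordinates.** Our contexts have infinitely many coordinates. During widely separated blocks of time, a batch of contexts is drawn and then repeated. With probability $q_{j,b}$, all contexts of block $b$ share their $j$-th coordinate. Sharing leaves the marginal distributions unchanged, but allows a whole block to fall into a small set. A Fourier computation shows that generalization is safe on a set of blocks $B$ when $\sup_j\sum_{b\in B}q_{j,b}<\infty$.

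**Extracting a cutoff from a learning rule.** We borrow from [5] the repeated batches, the rewards with one safe and one uncertain action, and the induction showing that a consistent rule eventually stops exploring. We record when it stops, as a function of the number of repetitions. We then prove that the blocks after this cutoff must satisfy the bound above. Every successful rule thus yields a solution to an explicit combinatorial problem about the matrix $q$.

**Encoding trees.** Using Pták's lemma on convex means [14], we turn any tree into a matrix whose combinatorial problem is solvable exactly when the tree has an infinite branch. Classical facts about such trees then give the lower bounds.

## 2 Preliminaries

Throughout, $\mathcal X$ is an uncountable Polish space, $\mathcal A$ is a finite action set with $|\mathcal A|\ge2$, and $\mathbb N=\{1,2,\dots\}$. We identify a process with its law, an element of the Polish space $\mathcal P$ of probability measures on $\mathcal X^{\mathbb N}$.

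At time $t$, a reward vector $r_t\in[0,1]^{\mathcal A}$ is drawn. The learner sees $X_t$, selects $\hat a_t$ and observes $r_t(\hat a_t)$. A *learning rule* gives $\hat a_t$ as a Borel function of $X_1,\dots,X_t$, the rewards observed so far, and a private seed $\omega$ of independent fair bits.

We use the four adversarial models of [5]. The conditional law of $r_t$ may depend on $t$ and on:

- the context $X_t$, for *memoryless* rewards;
- the contexts $X_1,\dots,X_t$, for *oblivious* rewards;
- the whole sequence $\mathbb X$, for *prescient* rewards;
- $X_1,\dots,X_t$ and the past actions and rewards, for *online* rewards.

Our lower bounds use only *simple* rewards, meaning deterministic memoryless rewards with values in $\{0,\frac34,1\}$.

**Definition 1 (Universal consistency).** A rule is universally consistent under $\mathbb X$ for a reward model if, for all rewards in the model and every measurable $\pi:\mathcal X\to\mathcal A$,
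$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\big(r_t(\pi(X_t))-r_t(\hat a_t)\big)\le0\quad\text{a.s.}$$
We write $\mathcal C_{model}\subset\mathcal P$ for the set of laws that admit such a rule.

Thus $\mathcal C_{online}\cup\mathcal C_{prescient}\subset\mathcal C_{oblivious}\subset\mathcal C_{memoryless}$.

**Definition 2 (Informed rule).** An informed rule $f$ is a learning rule with an additional argument $P\in\mathcal P$, jointly Borel in all its arguments. Fixing $P$ gives an ordinary learning rule $f(P)$.

An informed rule may, for instance, query the exact probabilities of countably many events about the infinite trajectory, and apply countably many limit operations to the answers.

### 2.1 Classes of stochastic processes

For a possibly random set of times $\mathcal T$, let
$$\hat\mu_T(A;\mathcal T)=\frac1T\sum_{t\le T,\,t\in\mathcal T}\mathbf 1_A(X_t),\qquad \hat\mu(A;\mathcal T)=\limsup_{T\to\infty}\hat\mu_T(A;\mathcal T).$$
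For $i\ge0$, cut each interval $[2^u,2^{u+1})$ into periods at the points $\lfloor2^u(1+v2^{-i})\rfloor$, $0\le v<2^i$. Let $\mathcal T^i$ consist of the times whose context has not occurred earlier in the same period. These sets increase with $i$. A *rate* is an increasing sequence of positive integers $\mathbf T=(T_i)_{i\ge0}$, and we put $\mathcal T(\mathbf T)=\bigcup_i(\mathcal T^i\cap[T_i,\infty))$.

We keep the numbering of [5], and $\mathcal C_k$ denotes the class defined by Condition $k$. All subsets of $\mathcal X$ below are Borel.

**Condition 1.** $\mathbb E\hat\mu(A_k;\mathbb N)\to0$ whenever $A_k\downarrow\emptyset$.

**Condition 2.** For all disjoint $(A_k)$, the number of sets visited by time $T$ is $o(T)$ almost surely.

**Condition 4.** For all disjoint $(A_k)$, $\mathbb E\hat\mu(A_k;\mathcal T^k)\to0$.

**Condition 5.** There is a rate $\mathbf T$ such that $\mathbb E\hat\mu(A_k;\mathcal T(\mathbf T))\to0$ whenever $A_k\downarrow\emptyset$. We call such a rate a *witness*.

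**Condition 7.** Condition 4 holds, and for every $\epsilon>0$ there is $\delta>0$ with the following property. For every $p\ge0$ there is $n$ such that, for all $A$,
$$\sup_l\mathbb E\hat\mu(A;\mathcal T^l)\le\delta\quad\Longrightarrow\quad\mathbb E\sup_{T\ge n}\hat\mu_T(A;\mathcal T^p)\le\epsilon.$$

Condition 6 is a weakening of Condition 7 that uses stopping times. We only need the inclusions $\mathcal C_7\subset\mathcal C_6\subset\mathcal C_4\subset\mathcal C_2$. It is shown in [5] that $\mathcal C_{oblivious}\subset\mathcal C_6$ and $\mathcal C_{prescient}\subset\mathcal C_7$.

### 2.2 Useful results

**Theorem 3 ([5, Section 5.2]).** For each rate $\mathbf T$ there is a rule $f^{\mathbf T}$ that is universally consistent for oblivious rewards under every process with witness $\mathbf T$. Its action at any given time depends on finitely many terms of $\mathbf T$.

The result is stated in [5] for online rewards. Since the analysis there treats rewards as independent of the selected actions, we invoke it only for oblivious rewards. We prove directly what we need for online rewards.

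We also use the exponential weights bound [9, Theorem 2.2]. With $K\ge2$ experts, gains in $[0,G]$ and a known horizon $L$, the weighted average gain is within $G\sqrt{L\ln K}$ of that of the best expert, on every initial segment of the $L$ rounds.

A subset of a Polish space is *analytic* if it is the projection of a Borel set, and *coanalytic* if its complement is analytic. A *tree* is a set of finite sequences over $\mathbb N$ that is closed under taking prefixes. Trees form a compact metrizable space. Let $\mathrm{IF}$ be the set of trees with an infinite branch. This set is *complete analytic*: it is analytic, and every analytic set is its preimage under a Borel map. In particular, it is neither coanalytic nor Borel [12, Section 27.A].

Finally, we use three facts of Kleene's theory [16, Part A]. Here $\Pi^1_1$ is the effective analogue of coanalytic.

- **(K1)** The hyperarithmetical functions include the computable ones, and are closed under Turing reductions and under the jump $H\mapsto H'$.
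- **(K2)** There is a uniformly computable sequence of trees $(S_e)$ such that $\{e:S_e\in\mathrm{IF}\}$ is not $\Pi^1_1$.
- **(K3)** If $R(e,g)$ is arithmetical, then $\{e: R(e,g)\text{ holds for some hyperarithmetical }g\}$ is $\Pi^1_1$.

## 3 Statement of results

Let $\mathcal C_*=\mathcal C_5\cap\mathcal C_{online}\cap\mathcal C_{prescient}$. These processes are learnable in all four models. Our first theorem extends the impossibility of optimistic learning to informed rules.

**Theorem 4.** Let $f^1,f^2,\dots$ be informed rules. There is $P\in\mathcal C_*$ such that no $f^n(P)$ is universally consistent under $P$, even for simple rewards. This remains true if the rules see the entire sequence $\mathbb X$ before the first round.

For the effective version, take $\mathcal X=\{0,1\}^{\mathbb N}$. A process is *samplable in polynomial time* if a randomized algorithm outputs the first $n$ bits of each of $X_1,\dots,X_n$, with their exact joint law, in time polynomial in $n$. A rule is *computable with oracle $H$* if a Turing machine with this oracle computes its action from $t$, the past rewards, and the bits of the seed and of the contexts. We only require the machine to handle simple rewards, and to halt almost surely under the process considered.

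**Theorem 5.** There is a process in $\mathcal C_*$, samplable in polynomial time, under which no computable rule is universally consistent for simple rewards. The same process defeats all rules that are computable with a hyperarithmetical oracle, such as the halting problem.

We now turn to characterizations.

**Theorem 6.** There is an explicit process in $\mathcal C_7\setminus\mathcal C_{memoryless}$. Consequently $\mathcal C_5\ne\mathcal C_7$, $\mathcal C_{prescient}\subsetneq\mathcal C_7$ and $\mathcal C_{oblivious}\subsetneq\mathcal C_6$.

**Definition 7 (Set condition).** A set condition is specified by a Borel set $\Psi$ of laws on $(\mathcal X\times\{0,1\}^{\mathbb N})^{\mathbb N}$. A process satisfies it if, for every sequence $(A_k)$ of Borel sets, the law of $\big(X_t,(\mathbf 1_{A_k}(X_t))_k\big)_{t\ge1}$ belongs to $\Psi$.

Every Borel subset of $\mathcal P$ is defined by a set condition. So are $\mathcal C_1$, $\mathcal C_2$ and $\mathcal C_4$. Indeed, the test can first make the sets disjoint, and the sequences decreasing to $\emptyset$ are exactly the tail unions of disjoint sequences.

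**Theorem 8.** There is a Borel map $S\mapsto P_S$ from trees into $\mathcal C_7$ such that
$$S\in\mathrm{IF}\Longrightarrow P_S\in\mathcal C_*,\qquad S\notin\mathrm{IF}\Longrightarrow P_S\notin\mathcal C_{memoryless}.$$
No class $\mathcal C$ with $\mathcal C_*\subset\mathcal C\subset\mathcal C_{memoryless}$ is coanalytic or is defined by a set condition. This applies to $\mathcal C_5$ and to the learnable class of each of the four models.

In Theorems 4, 6 and 8, all contexts can be given the same prescribed non-atomic distribution. In Theorem 5 they are uniform. All these processes lie in $\mathcal C_2$, so the single rule of [4] learns all of them when rewards are stationary. Also, for each $\epsilon>0$, one rule has excess regret at most $\epsilon$ on all of $\mathcal C_2$ [5]. The failures above therefore cannot be strengthened to a regret bounded below by a universal constant.

On $\mathcal C_5$, neither Theorem 4 nor Theorem 8 can be improved.

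**Theorem 9.** The class $\mathcal C_5$ is complete analytic, and is the intersection of a decreasing $\omega_1$-sequence of Borel classes. There are $\aleph_1$ informed rules $f^\alpha$ such that, for each $P\in\mathcal C_5$, some $f^\alpha(P)$ is universally consistent under $P$ for oblivious rewards. One rule suffices if its dependence on $P$ is only required to be universally measurable.

| Question | In [5] | This paper |
|---|---|---|
| Is there an optimistically universal rule? | No | No, even given the law and the future contexts |
| Does a fixed $\mathcal C_5$ process admit a rule? | Yes | Not always a computable one |
| Is $\mathcal C_5=\mathcal C_7$? | Open | No |
| What characterizes $\mathcal C_{memoryless}$ and $\mathcal C_{oblivious}$? | Open | No coanalytic condition and no set condition |

*Table 1: Comparison with [5].*

Theorem 8 restricts the form of an exact characterization, but does not provide one.

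**Open question:** *Is $\mathcal C_{memoryless}$ analytic?*

## 4 Universal learning for processes with shared coordinates

Apart from computability, all notions above are preserved by Borel isomorphisms of $\mathcal X$. Every non-atomic probability measure on $\mathcal X$ is the image of the uniform measure on $\{0,1\}^{\mathbb N}$ under such an isomorphism [12, Theorem 17.41]. We therefore assume from now on that $\mathcal X=\{0,1\}^{\mathbb N}$, with uniform measure $\mu$. Using the diagonal enumeration of pairs, we split the bits of $x\in\mathcal X$ into *coordinates* $x(0),x(1),\dots$, each an infinite binary sequence.

### 4.1 Construction of the processes

For $b\in\mathbb N$, define the *level* $\ell(b)$ as the largest $i$ such that $2^{i-1}$ divides $b$. Then $1\le\ell(b)\le b$, and every level occurs infinitely often. Put
$$N_b=2^{b^2},\qquad I_b=[N_b,2N_b),\qquad n_b=2^{-\ell(b)}N_b.$$
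*Block $b$* is the set of times $I_b$. It consists of $2^{\ell(b)}$ consecutive *passes* of length $n_b$. Times outside the blocks are *idle*. We will use the elementary facts
$$\sum_b\frac1{n_b}\le2,\qquad\sum_{b:N_b\le T}N_b\le2T,\qquad\sum_{b:N_b\le T}\epsilon_bN_b=o(T)\ \text{ if }\epsilon_b\to0.\tag{1}$$

Fix a matrix $q\in[0,1]^{\mathbb N\times\mathbb N}$, and put $q_{0,b}=0$. Take independent variables $U_t\sim\mu$, $V_b\sim\mu$ and $\zeta_{j,b}$ uniform on $[0,1)$. Let $\xi_{j,b}=\mathbf 1[\zeta_{j,b}<q_{j,b}]$. At idle times, set $X_t=U_t$. In the first pass of block $b$, set
$$X_t(j)=\begin{cases}V_b(j)&\text{if }\xi_{j,b}=1,\\U_t(j)&\text{otherwise.}\end{cases}$$
In the later passes, set $X_t=X_{t-n_b}$.

Let $P_q$ be the law of this process. The map $q\mapsto P_q$ is Borel, and every $X_t$ has law $\mu$. Block $b$ contains at most $n_b$ distinct contexts, and at most $2^p$ periods of scale $p$. Hence
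$$|I_b\cap\mathcal T^p|\le2^{p-\ell(b)}N_b.\tag{2}$$

**Definition 10 (Admissible cutoff).** For $B\subset\mathbb N$, let $\|B\|_q=\sup_j\sum_{b\in B}q_{j,b}$. A *cutoff* is a function $g:\mathbb N\to\mathbb N$, and we write $B(g)=\{b:b\ge g(\ell(b))\}$. The cutoff is *admissible* for $q$ if $\|B(g)\|_q<\infty$.

A cutoff discards finitely many blocks of each level. We will show that, in each of the four models, $P_q$ is learnable if and only if $q$ has an admissible cutoff.

### 4.2 An admissible cutoff is sufficient for all reward models

For $B\subset\mathbb N$, let $\mathcal G(B)$ consist of the idle times and the times in the blocks $b\in B$.

**Lemma 11.** If $\|B\|_q\le C$, then for every Borel set $A$,
$$\mathbb E\sup_{T\ge1}\hat\mu_T(A;\mathcal G(B))\le\big(4+2\sqrt{2+C}\big)\sqrt{\mu(A)}.$$

**Proof.** The averages $\frac1T\sum_{t\le T}\mathbf 1_A(U_t)$ form a reverse martingale. By Doob's $L^2$ inequality, the idle times contribute at most $2\sqrt{\mu(A)}$.

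Let $Y_b$ be the fraction of the first pass of block $b$ that falls in $A$. By (1), the blocks contribute at most $2\,\mathbb E\sup_{b\in B}Y_b$.

Expand $\mathbf 1_A=\sum_Qc_Q\chi_Q$ in the Walsh basis of $L^2(\mu)$. Here $Q$ ranges over finite sets of bit positions, and $\chi_Q$ is the $\pm1$-valued parity of those bits. Let $\mathrm{co}(Q)$ be the set of coordinates that $Q$ meets.

Take distinct times $s,t$ in the first pass of block $b$, and condition on $\xi$. The mean of $\chi_Q(X_s)\chi_{Q'}(X_t)$ is one if $Q=Q'$ and $\xi_{j,b}=1$ for all $j\in\mathrm{co}(Q)$. Otherwise it is zero. This gives the usual noise stability formula [13],
$$\mathrm{Cov}\big(\mathbf 1_A(X_s),\mathbf 1_A(X_t)\big)=\sum_{Q\ne\emptyset}c_Q^2\prod_{j\in\mathrm{co}(Q)}q_{j,b}.$$
Passing to the $L^2$ limit is justified because both contexts have law $\mu$. Bound each product by its first factor. Using (1) and $\sum_Qc_Q^2=\mu(A)$, we obtain
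$$\sum_{b\in B}\mathrm{Var}(Y_b)\le\sum_b\frac{\mu(A)}{n_b}+\sum_{Q\ne\emptyset}c_Q^2\sum_{b\in B}q_{\min\mathrm{co}(Q),b}\le(2+C)\mu(A).$$
Since $\mathbb EY_b=\mu(A)$, it follows that $\mathbb E\sup_{b\in B}Y_b\le\mu(A)+\sqrt{(2+C)\mu(A)}$. Adding the two contributions proves the lemma. ∎

**Proposition 12.** If $q$ has an admissible cutoff, then $P_q\in\mathcal C_*$.

**Proof.** Let $g$ be admissible, and write $B=B(g)$ and $\mathcal G=\mathcal G(B)$. Only finitely many blocks of each level lie outside $B$.

*Condition 5.* Choose a rate with $T_i\ge2N_b$ whenever $b\notin B$ and $\ell(b)\le2i$. For $b\notin B$, we then have $I_b\cap\mathcal T(\mathbf T)\subset\mathcal T^{\lfloor\ell(b)/2\rfloor}$. By (2), this intersection has at most $2^{-\ell(b)/2}N_b$ elements. By (1), the set $\mathcal T(\mathbf T)\setminus\mathcal G$ has density zero. Lemma 11 now shows that $\mathbf T$ is a witness.

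*The learning rule.* We generalize on $\mathcal G$ and personalize elsewhere, using a standard variant of the algorithm of [1]. Enumerate as $\pi^1,\pi^2,\dots$ the policies that depend on finitely many bits. Partition time into *runs*, each with a list of policies:

- A block $b\notin B$ is split into its $n_b$ residue classes modulo $n_b$. Each class is a run of length $2^{\ell(b)}$, whose list is the set of constant policies.
- Every other interval $[2^u,2^{u+1})$ is one run, whose list is $\pi^1,\dots,\pi^{u+2}$.

Consider a run of length $L$ with $K$ policies, and let $\gamma=L^{-1/4}$. The rule maintains exponential weights on these policies, giving policy $\pi$ the gain $\tilde r_t(\pi(X_t))$ defined next. Let $p_t$ be the distribution on actions that the weights induce at $X_t$. With probability $1-\gamma$, the rule draws $\hat a_t\sim p_t$ and sets $\tilde r_t=0$. With probability $\gamma$, it draws $\hat a_t$ uniformly and sets
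$$\tilde r_t(a)=|\mathcal A|\gamma^{-1}r_t(\hat a_t)\mathbf 1[a=\hat a_t].$$

*Consistency.* Fix online or prescient rewards, a policy $\pi$ and an index $k$. Let $a_t^*=\pi^k(X_t)$ for $t\in\mathcal G$, and $a_t^*=\pi(X_t)$ otherwise. The context is constant on each run of the first kind. Hence, on all but finitely many runs, $a^*_t$ follows one policy of the list. Define
$$\Delta_t=\big(r_t(a_t^*)-r_t(\hat a_t)\big)-\big(\tilde r_t(a_t^*)-\langle p_t,\tilde r_t\rangle\big).$$
Given $\mathbb X$, the past and the vector $r_t$, the estimate $\tilde r_t$ has mean $r_t$. So $\Delta_t$ has conditional mean at most $\gamma$. Also $|\Delta_t|\le1+|\mathcal A|t^{1/4}$, because $L\le t$ throughout a run.

By the martingale strong law and the exponential weights bound, almost surely
$$\sum_{t\le T}\big(r_t(a_t^*)-r_t(\hat a_t)\big)\le o(T)+\sum_{\text{runs begun by }T}L^{3/4}\big(1+|\mathcal A|\sqrt{\ln K}\big).$$
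A block $b\notin B$ contributes $O(2^{-\ell(b)/4}N_b)$ to the last sum, so these blocks contribute $o(T)$ by (1). The other runs contribute $O(T^{3/4}\log T)$.

The limsup of the average regret against $\pi$ is therefore almost surely at most $\inf_k\hat\mu(\{\pi\ne\pi^k\};\mathcal G)$. This infimum has mean zero by Lemma 11, since $\inf_k\mu(\pi\ne\pi^k)=0$. ∎

### 4.3 An admissible cutoff is necessary for memoryless rewards

In this subsection, rules may depend on the whole sequence $\mathbb X$. Fix distinct actions $a_1,a_2$.

We associate a cutoff with each rule through an *ideal experiment*. Draw a fair bit $\beta_t$ for each time in the first pass of each block. These bits are independent of each other and of $(U,V,\zeta,\omega)$. Set $\beta_t=\beta_{t-n_b}$ in the later passes of block $b$. During blocks, let
$$r_t(a_1)=\beta_t,\qquad r_t(a_2)=\tfrac34.$$
All other rewards, including all rewards at idle times, are zero.

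Run a rule $f$ in this experiment, and let $D_b$ be the fraction of block $b$ on which it selects $a_1$. Define
$$g_{f,q}(i)=\min\Big\{m\in\mathbb N:\ \mathbb P\big(\exists b\ge m:\ \ell(b)=i,\ D_b>\tfrac14\big)\le2^{-i-2}\Big\},\tag{3}$$
with $\min\emptyset=\infty$.

The ideal rewards are not memoryless. The next lemma imitates them by simple rewards. It lets us choose how blocks are grouped *after* the cutoff (3) has been determined.

**Lemma 13.** Let $(J_k)_{k\ge1}$ be a partition of $\mathbb N$ into finite sets, and let $\eta>0$. The ideal experiment can be coupled with random functions $h_k:\mathcal X\to\{0,1\}$, each depending on a fixed finite set of bits, such that $h=(h_k)$ is independent of $(U,V,\zeta,\omega)$ and the event
$$\mathcal E=\{\beta_t=h_k(X_t)\text{ for all }k,\ b\in J_k,\ t\in I_b\}$$
has probability at least $1-\eta$.

**Proof.** Coordinate $0$ is never shared. Choose $d_k$ so that, with probability at least $1-\eta2^{-k}$, the first $d_k$ bits of $X_t(0)$ are distinct over all first-pass times of the blocks in $J_k$. Let $h_k$ be a uniformly random Boolean function of these $d_k$ bits, independently for each $k$.

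If distinctness holds for every $k$, define $\beta_t=h_k(X_t)$ on the blocks of $J_k$. Otherwise use fresh fair bits. In both cases, given $(U,V,\zeta,\omega)$, the first-pass bits are independent and fair. ∎

For each fixed $h$, replacing $\beta_t$ by $h_k(X_t)$ defines simple rewards. On $\mathcal E$, the run of $f$ against these rewards coincides with its ideal run. Suppose that $f$ is universally consistent for simple rewards, and that $\pi^h(x)$ is a policy jointly Borel in $(h,x)$. Since $h$ is independent of the contexts and the seed, Fubini's theorem shows that the ideal run satisfies
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\big(r_t(\pi^h(X_t))-r_t(\hat a_t)\big)\le0\quad\text{a.s. on }\mathcal E.\tag{4}$$

**Proposition 14.** If $f$ is universally consistent under $P_q$ for simple rewards, then $g_{f,q}$ is finite-valued and admissible for $q$.

**Proof.** We work in the ideal experiment and write $g=g_{f,q}$.

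*Step 1: the cutoff is finite.* This step is a pathwise form of an induction in [5]. Let $R_T=\sum_{t\le T}(r_t(a_2)-r_t(\hat a_t))$. Apply (4) to the constant policy $a_2$, and let $\eta\to0$. This gives $\limsup_TR_T/T\le0$ almost surely.

Call $t\in I_b$ a *discovery* if $\hat a_t=a_1$ and $a_1$ was not selected at the same position in an earlier pass of block $b$. Given $\mathbb X$, the seed and the rewards observed before time $t$, the action $\hat a_t$ is determined, and the undiscovered bits are still independent and fair. Hence
$$M_T=\sum_{t\le T}\mathbf 1[t\text{ is a discovery}]\,\big(\beta_t-\tfrac12\big)$$
is a martingale with bounded increments, and $M_T=o(T)$ almost surely.

Fix a level $i$, and a block $b\ge2$ of that level. Let $E_{b,s}$ count the discoveries in pass $s$, and let $T$ be the last time of that pass. The contributions to $R_T$ are as follows.

- Times before the block contribute at least $-2N_{b-1}$.
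- A discovery in the block contributes $\frac14-(\beta_t-\frac12)$.
- There are at most $2^i\sum_{s'<s}E_{b,s'}$ other selections of $a_1$ in the block up to time $T$. Each contributes at least $-\frac14$.
- All remaining terms are nonnegative.

Therefore
$$E_{b,s}\le2^i\sum_{s'<s}E_{b,s'}+4\big(R_T+2N_{b-1}+M_T-M_{N_b-1}\big).$$
Since $T<2N_b$, the last term is almost surely at most $o(N_b)$. Induction on $s\le2^i$ gives $E_{b,s}=o(N_b)$ along the blocks of level $i$. As $N_bD_b\le2^i\sum_sE_{b,s}$, we get $D_b\to0$ almost surely along these blocks. So $g(i)<\infty$.

By (3) and a union bound, the event
$$\mathcal H=\{D_b\le\tfrac14\text{ for all }b\in B(g)\}$$
has probability at least $\frac34$.

*Step 2: small sets that contain whole blocks.* Suppose that $\|B(g)\|_q=\infty$. The entries of $q$ are at most one, so this remains true after removing finitely many blocks. We can thus choose coordinates $j_k$ and finite sets $F_k\subset B(g)$ such that
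$$\max F_k<\min F_{k+1},\qquad\sum_{b\in F_k}q_{j_k,b}\ge k2^k.$$
Let $W_k$ be the set of binary sequences whose first $1$ is in position $k$. Put $A_k=\{x:x(j_k)\in W_k\}$, so that $\mu(A_k)=2^{-k}$.

Call $b\in F_k$ a *hit* if $\xi_{j_k,b}=1$ and $V_b(j_k)\in W_k$. All contexts of such a block lie in $A_k$. Hits are independent and have probabilities $2^{-k}q_{j_k,b}$, so $F_k$ has no hit with probability at most $e^{-k}$. By the Borel–Cantelli lemma, almost surely $F_k$ has a hit for all large $k$. Let $b_k$ be the first one.

Let $Z_k$ be the fraction of block $b_k$ whose contexts lie in $\bigcup_{l>k}A_l$, with $Z_k=0$ if there is no hit. If $j_l=j_k$, then $A_l$ is disjoint from $A_k$. If $j_l\ne j_k$, then $X_t(j_l)$ is uniform and independent of the event $\{b_k=b\}$, which involves only coordinate $j_k$. Hence $\mathbb EZ_k\le\sum_{l>k}2^{-l}=2^{-k}$, and $Z_k\to0$ almost surely.

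*Step 3: a policy that beats the rule.* Apply Lemma 13 with $\eta=\frac14$ and a partition satisfying $F_k\subset J_k$. The sets $A_k'=A_k\setminus\bigcup_{l>k}A_l$ are disjoint. Define
$$\pi^h(x)=\begin{cases}a_1&\text{if }x\in A_k'\text{ and }h_k(x)=1\text{ for some }k,\\a_2&\text{otherwise.}\end{cases}$$
On $\mathcal E$, this policy earns $\frac34+\frac14\beta_t$ on all but a fraction $Z_k$ of block $b_k$. The rule earns at most $\frac34+\frac14\mathbf 1[\hat a_t=a_1]$ at every time.

Let $\bar\beta_b$ be the average of the bits in block $b$. By Chebyshev's inequality, (1) and the Borel–Cantelli lemma, $\bar\beta_b\to\frac12$ almost surely. So, almost surely on $\mathcal E\cap\mathcal H$, the regret against $\pi^h$ at the end of block $b=b_k$ is at least
$$N_b\Big(\frac{\bar\beta_b}4-Z_k-\frac{D_b}4\Big)-2N_{b-1}\ge N_b\Big(\frac1{16}-o(1)\Big).$$
The limsup of the average regret is then at least $\frac1{32}$. Since $\mathbb P(\mathcal E\cap\mathcal H)\ge\frac12$, this contradicts (4). ∎

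### 4.4 Condition 7 is not sufficient for universal learning

Call a finite or infinite set of blocks $\{b_1<b_2<\cdots\}$ a *chain* if $\ell(b_{r+1})>b_r$ for all $r$. Subsets of chains are chains. Levels strictly increase along a chain, so $\ell(b_r)\ge r$. Every set $B(g)$ contains an infinite chain, because it contains blocks of all levels.

**Lemma 15.** If every row $(q_{j,b})_b$ is supported on a chain, then $P_q\in\mathcal C_7$.

**Proof.** The set $B_m=\{b\ge m:\ell(b)\le m\}$ meets each chain at most once, so $\|B_m\|_q\le1$. A time outside $\mathcal G(B_m)$ either precedes $N_m$ or lies in a block of level greater than $m$. By Lemma 11, (1) and (2), for all $A,p,m,n$,
$$\mathbb E\sup_{T\ge n}\hat\mu_T(A;\mathcal T^p)\le8\sqrt{\mu(A)}+2^{p-m}+\frac{N_m}n.\tag{5}$$
Letting $n\to\infty$ and then $m\to\infty$ gives $\mathbb E\hat\mu(A;\mathcal T^p)\le8\sqrt{\mu(A)}$ for every $p$. This implies Condition 4.

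Almost surely, all idle times belong to $\mathcal T^0$. They make up a fraction $1-o(1)$ of the times before $N_b$. The strong law for $(U_t)$ thus gives $\mathbb E\hat\mu(A;\mathcal T^0)\ge\mu(A)$.

Given $\epsilon$, take $\delta=(\epsilon/16)^2$. The premise of Condition 7 implies $\mu(A)\le\delta$. For each $p$, choose $m$ and then $n$ so that the last two terms of (5) sum to at most $\epsilon/2$. This gives the required conclusion. ∎

**Proof of Theorem 6.** Let the rows of $q$ list the indicator functions of all finite chains. Then $P_q\in\mathcal C_7$ by Lemma 15. Every $B(g)$ contains arbitrarily long finite chains, so no cutoff is admissible. By Proposition 14, $P_q\notin\mathcal C_{memoryless}$. The consequences follow from Theorem 3 and the inclusions in Section 2. ∎

## 5 Non-existence of Borel characterizations and of informed optimistic rules

### 5.1 Learnable processes are not coanalytic

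Given a tree $S$, let $\mathcal F_S$ be the family of finite sets $\{b_1<\dots<b_m\}\subset\mathbb N$ such that either $m\le1$, or some $(s_1,\dots,s_m)\in S$ satisfies $s_r\le b_r$ for all $r$. This family is closed under taking subsets. Indeed, $S$ is closed under prefixes, and the $r$-th element of a subset is at least $b_r$.

Fix a computable list $w_1,w_2,\dots$ of all functions $\mathbb N\to[0,1]$ with dyadic rational values whose support is a finite chain. Write $w(F)=\sum_{b\in F}w(b)$, and define
$$q^S_{j,b}=\begin{cases}w_j(b)&\text{if }w_j(F)\le1\text{ for all }F\in\mathcal F_S,\\0&\text{otherwise.}\end{cases}$$
It suffices to test the subsets $F$ of the support of $w_j$. Each row is therefore computable from finitely many membership queries to $S$. In particular, $S\mapsto q^S$ is continuous.

**Lemma 16.** The matrix $q^S$ has an admissible cutoff if and only if $S\in\mathrm{IF}$.

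**Proof.** Suppose that $(s_1,s_2,\dots)$ is a branch of $S$, and let $g(i)=\max_{r\le i}s_r$. Fix $j$, and let $F=\{b_1<\dots<b_m\}$ be the intersection of $B(g)$ with the support of $w_j$. This set is a chain, so $\ell(b_r)\ge r$ and
$$b_r\ge g(\ell(b_r))\ge s_r.$$
Thus $F\in\mathcal F_S$, and row $j$ of $q^S$ has sum at most one over $B(g)$. So $g$ is admissible.

Now suppose that $S$ has no infinite branch. We claim that $\mathcal F_S$ is closed in $\{0,1\}^{\mathbb N}$. Every finite initial segment of a set in its closure belongs to $\mathcal F_S$. If such a set $\{b_1<b_2<\cdots\}$ were infinite, the nodes of $S$ with $s_r\le b_r$ for all $r$ would form an infinite, finitely branching tree. König's lemma would then give a branch of $S$. This proves the claim, and $\mathcal F_S$ is compact.

Fix a cutoff $g$ and an infinite chain $M\subset B(g)$. We follow the standard functional-analytic proof of Pták's lemma [14]. The functions $F\mapsto\mathbf 1[b\in F]$, for $b\in M$, are continuous on $\mathcal F_S$. They are uniformly bounded and tend to zero pointwise, because every $F$ is finite. By the Riesz representation theorem and dominated convergence, they tend to zero weakly in $C(\mathcal F_S)$. By Mazur's theorem, they have convex combinations of arbitrarily small norm.

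For each $m$, there is thus a finitely supported probability vector $v$ on $M$ with $v(F)\le1/m$ for all $F\in\mathcal F_S$. The entries of $mv$ are at most one, since $\mathcal F_S$ contains the singletons. Round them down to dyadic rationals, losing at most one in total. The result is a row of $q^S$ whose sum over $B(g)$ is at least $m-1$. As $m$ is arbitrary, $g$ is not admissible. ∎

**Proof of Theorem 8.** Let $P_S=P_{q^S}$. This map is Borel and takes values in $\mathcal C_7$ by Lemma 15. The two implications follow from Lemma 16 and Propositions 12 and 14.

If $\mathcal C_*\subset\mathcal C\subset\mathcal C_{memoryless}$, then $\{S:P_S\in\mathcal C\}=\mathrm{IF}$. Borel preimages of coanalytic sets are coanalytic, so $\mathcal C$ is not coanalytic.

Suppose next that $\mathcal C$ is defined by a set condition $\Psi$. Let $\mathcal M$ be the Polish space of Borel sets modulo $\mu$-null sets, with metric $\mu(A\triangle A')$. Under $P_S$, every context has law $\mu$. So the law tested in Definition 7 depends only on $S$ and on $(A_k)\in\mathcal M^{\mathbb N}$.

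For fixed $(A_k)$, this law is Borel in $S$. For fixed $S$, it is continuous in $(A_k)$, because convergence in $\mathcal M^{\mathbb N}$ makes each $\mathbf 1_{A_k}(X_t)$ converge in probability. It is therefore jointly Borel. The trees for which some sequence of sets fails the test form the projection of a Borel set. Hence $\mathrm{IF}$ is coanalytic, a contradiction. ∎

### 5.2 Informed learning rules

**Proof of Theorem 4.** Let $g_{n,S}$ be the function (3) for the rule $f^n(P_S)$ and the matrix $q^S$. Every action in the ideal experiment is a jointly Borel function of $S$ and of $(U,V,\zeta,\omega,\beta)$. The law of the latter does not depend on $S$. The probabilities in (3), and hence the values $g_{n,S}(i)$, are therefore Borel in $S$. It follows that
$$\mathcal D=\bigcup_n\{S:\ g_{n,S}\text{ is finite-valued and admissible for }q^S\}$$
is Borel.

By Lemma 16, $\mathcal D\subset\mathrm{IF}$. Since $\mathrm{IF}$ is not Borel, there is a tree $S\in\mathrm{IF}\setminus\mathcal D$. Then $P_S\in\mathcal C_*$. By Proposition 14, no $f^n(P_S)$ is universally consistent under $P_S$ for simple rewards. That proposition allows rules to see all of $\mathbb X$, which gives the last assertion. ∎

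### 5.3 Computable learning rules

**Proof of Theorem 5.** Take the trees $S_e$ from (K2). The statement "$g$ is admissible for $q^{S_e}$" is arithmetical in $(e,g)$. By (K3), the set of indices $e$ for which $q^{S_e}$ has a hyperarithmetical admissible cutoff is $\Pi^1_1$. By Lemma 16, it is contained in $\{e:S_e\in\mathrm{IF}\}$, and by (K2) the inclusion is strict. Fix an index $e$ in the difference. The matrix $q^{S_e}$ has an admissible cutoff, but no hyperarithmetical one.

To make sampling efficient, run a machine that prints the rows of $q^{S_e}$ one after another, as finite lists of binary expansions. Let row $j$ of a new matrix $q$ be the row completed at step $j$, or zero if there is none. The admissible cutoffs are unchanged, so $P_q\in\mathcal C_*$.

Row $j$ of $q$ is computable in time polynomial in $j$, and its entries have at most $j$ binary digits. The first $n$ bits of $X_1,\dots,X_n$ involve only coordinates and blocks of index at most $n$. They can thus be sampled exactly in polynomial time.

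Suppose that $f$ is computable with a hyperarithmetical oracle $H$, and is universally consistent under $P_q$ for simple rewards. By Lemma 13 with $\eta\to0$, its machine also halts almost surely at every round of the ideal experiment. This experiment can therefore be simulated from fair bits with oracle $H$.

Up to a null set, the event in (3) occurs exactly when the simulation detects it after finitely many steps. Its probability is thus the limit of a nondecreasing $H$-computable sequence of rationals, uniformly in $(i,m)$. The jump $H'$ decides whether this limit exceeds $2^{-i-2}$.

By Proposition 14, $g_{f,q}$ is finite-valued and admissible. We have just seen that it is computable from $H'$, so it is hyperarithmetical by (K1). This contradicts the choice of $e$. ∎

## 6 Tightness of the lower bounds

We first show that checking a given rate is a Borel task. The complexity of $\mathcal C_5$ thus comes entirely from the search for a rate.

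**Lemma 17.** The set $\mathcal W=\{(P,\mathbf T):\mathbf T\text{ is a witness for }P\}$ is Borel.

**Proof.** Define
$$\nu(A)=\sum_t2^{-t}P(X_t\in A),\qquad\phi(A)=\mathbb E\sup_T\hat\mu_T(A;\mathcal T(\mathbf T)).$$
Let $\phi_n$ be defined like $\phi$, with the supremum restricted to $T\le n$. Then $\phi_n\uparrow\phi$ and
$$|\phi_n(A)-\phi_n(A')|\le2^n\nu(A\triangle A').\tag{6}$$
We claim that $\mathbf T$ is a witness if and only if
$$\forall\epsilon>0\ \ \exists\delta>0\ \ \forall A\text{ clopen}:\quad\nu(A)<\delta\Longrightarrow\phi(A)\le\epsilon.\tag{7}$$
This proves the lemma. Indeed, $\epsilon$ and $\delta$ may be taken rational, there are countably many clopen sets, and $\nu(A),\phi(A)$ are Borel in $(P,\mathbf T)$.

Suppose that (7) holds. Clopen sets approximate every Borel set in $\nu$-measure, so (6) extends the implication in (7) to all Borel sets. If $A_k\downarrow\emptyset$, then $\nu(A_k)\to0$, and so $\mathbb E\hat\mu(A_k;\mathcal T(\mathbf T))\le\phi(A_k)\to0$.

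If (7) fails, there are $\epsilon>0$ and sets $A_l$ with $\nu(A_l)<2^{-l}$ and $\phi(A_l)>\epsilon$. The set $A_\infty=\limsup_lA_l$ is $\nu$-null, so it is almost surely never visited. The sets $C_k=\bigcup_{l\ge k}A_l\setminus A_\infty$ decrease to $\emptyset$. For all $n$ and $l\ge k$,
$$\mathbb E\sup_{T>n}\hat\mu_T(C_k;\mathcal T(\mathbf T))\ge\phi(A_l)-\phi_n(A_l)\ge\epsilon-2^{n-l}.$$
Letting $l\to\infty$ and then $n\to\infty$ gives $\mathbb E\hat\mu(C_k;\mathcal T(\mathbf T))\ge\epsilon$ for every $k$. So $\mathbf T$ is not a witness. ∎

**Proof of Theorem 9.** The class $\mathcal C_5$ is the projection of $\mathcal W$, so it is analytic. It is complete by Theorem 8.

The rest uses the classical rank decomposition of an analytic set [12]. As a nonempty Borel set, $\mathcal W$ is the image of a continuous map $y\mapsto(\Phi(y),\Theta(y))$ on $\mathbb N^{\mathbb N}$. For a finite sequence $s$, let $[s]$ be the set of its infinite extensions, and define the tree
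$$S(P)=\{s:P\in\overline{\Phi([s])}\}.$$
The map $P\mapsto S(P)$ is Borel. By continuity of $\Phi$, a sequence $y$ is a branch of $S(P)$ exactly when $\Phi(y)=P$. In that case $\Theta(y)$ is a witness for $P$.

Starting from $S^0(P)=S(P)$, delete all leaves at successor ordinals and take intersections at limit ordinals. For each $\alpha<\omega_1$, the resulting tree $S^\alpha(P)$ is Borel in $P$, by transfinite induction. Since trees are countable, the sequence stabilizes at a countable ordinal. Its limit is the set of nodes that lie on infinite branches. Hence
$$\mathcal C_5=\bigcap_{\alpha<\omega_1}\{P:S^\alpha(P)\ne\emptyset\},$$
which is a decreasing intersection of Borel classes.

On the Borel set where $S^\alpha(P)=S^{\alpha+1}(P)\ne\emptyset$, repeatedly taking the least child gives a branch $y_\alpha(P)$ that is Borel in $P$. On this set, let $f^\alpha(P)$ be the rule of Theorem 3 with rate $\Theta(y_\alpha(P))$. Elsewhere, let it play a constant action. Each $f^\alpha$ is an informed rule, and for every $P\in\mathcal C_5$ some $f^\alpha(P)$ uses a witness for $P$.

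Finally, the Jankov–von Neumann theorem [12, Theorem 18.1] states that an analytic relation has a selector that is measurable for the $\sigma$-algebra generated by the analytic sets. Applied to $\mathcal W$, it gives a universally measurable choice of witness $P\mapsto\mathbf T(P)$ on $\mathcal C_5$. The rule $f^{\mathbf T(P)}$ proves the last assertion. ∎

## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

[2] S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka and A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 1, 2019.

[3] M. Blanchard. Universal online learning: an optimistically universal learning rule. *COLT*, 2022.

[4] M. Blanchard, S. Hanneke and P. Jaillet. Contextual bandits and optimistically universal learning. arXiv:2301.00241.

[5] M. Blanchard, S. Hanneke and P. Jaillet. Adversarial rewards in universal learning for contextual bandits. arXiv:2302.07186.

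[6] M. Blanchard and P. Jaillet. Universal regression with adversarial responses. *Annals of Statistics*, 51(3), 2023.

[7] O. Bousquet, S. Hanneke, S. Moran, R. van Handel and A. Yehudayoff. A theory of universal learning. *STOC*, 2021.

[8] M. C. Caro. From undecidability of non-triviality and finiteness to undecidability of learnability. arXiv:2106.01382.

[9] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[10] S. Hanneke. Learning whenever learning is possible: universal learning under general stochastic processes. *Journal of Machine Learning Research*, 22, 2021.

[11] D. Kalociński and T. Steifer. Computable universal online learning. arXiv:2510.18352.

[12] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[13] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[14] V. Pták. A combinatorial lemma on the existence of convex means and its application to weak compactness. *Proceedings of Symposia in Pure Mathematics*, 7, 1963.

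[15] D. Rossegger, T. Slaman and T. Steifer. Learning equivalence relations on Polish spaces. arXiv:2403.17493.

[16] G. E. Sacks. *Higher Recursion Theory*. Springer, 1990.

[17] T. F. Sterkenburg. On characterizations of learnability with computable learners. *COLT*, 2022.
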